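# An exact test for strong convergence of the Douglas–Rachford method with a pointwise nonlinearity and affine data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider monotone inclusions whose only nonlinear ingredient is a fixed maximal monotone operator $a$ acting pointwise on an $L^2$ variable. Auxiliary variables are allowed, and all other data are affine. We determine the operators $a$ for which the Douglas–Rachford method, with constant relaxation in $(0,1]$, constant inertial factor in $[0,1/3)$ and no anchor, converges strongly on every solvable problem of this kind. This happens if and only if $\sum_n 1/M(2^{2^n})=\infty$, where $M(t)$ is the constant in the triangle inequality for the monotonicity gap of $a$ at resolution $1/t$. For scalar $a$ we also give the complete classification without auxiliary variables. Examples show that strong convergence can be decided by a power of an iterated logarithm.

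## 1 Introduction

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$. We study the problem
$$0\in Ax+Bx, \tag{1}$$
which is always assumed to have a solution. For $\lambda>0$ put $J_A^\lambda=(I+\lambda A)^{-1}$, $R_A^\lambda=2J_A^\lambda-I$ and
$$e(y)=\tfrac12\big(y-R_A^\lambda R_B^\lambda y\big).$$
The Douglas–Rachford method of Lions and Mercier (1979) is $z_{k+1}=z_k-e(z_k)$. Its relaxed inertial form (Boţ et al. 2015) starts from $z_0,z_1\in H$ and reads
$$y_k=z_k+\theta(z_k-z_{k-1}),\qquad z_{k+1}=y_k-\beta e(y_k),\qquad x_k=J_B^\lambda y_k. \tag{2}$$
Throughout the paper $\lambda>0$, $\beta\in(0,1]$ and $\theta\in[0,1/3)$ are constants. The sequence $\{z_k\}$ converges weakly. If it converges strongly, then $\{x_k\}$ converges strongly to a solution of (1).

### 1.1 Motivations and contributions

Shehu et al. (2021) obtained strong convergence without uniform monotonicity by adding an anchor term $\alpha_k(z_0-z_k)$ to $y_k$; see also Boţ et al. (2019). They observed that the anchored method is sensitive to the initial point. It is therefore natural to ask on which problems an anchor is needed at all.

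The known answers are of two kinds. Strong convergence of the approximate solutions holds under uniform monotonicity (Bauschke and Combettes 2011; Liu et al. 2022), for linear or odd operators (Baillon et al. 1978), and for a lattice cone and certain affine subspaces of finite codimension (Borwein et al. 2015). It fails in examples of Bùi and Combettes (2020), Bùi et al. (2026) and Quan and Patrinos (2026). Like the example of Hundal (2004), these use a nonlinear operator built for the purpose.

In applications the nonlinearity is usually a prescribed pointwise law, such as a loss, a penalty or a constraint, and it is the linear data that vary. We answer the question in this setting.

Let $X$ be a separable real Hilbert space, and let $a:X\to2^X$ be maximal monotone with graph $G$. Let $\hat a$ be the maximal monotone operator on $L^2(0,1;X)$ obtained by applying $a$ pointwise. Call an operator *affine* if its graph is an affine subspace. An *$a$-problem* is a solvable problem (1) with
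$$H=L^2(0,1;X)\times H_0,\qquad A=\hat a\times A_0, \tag{3}$$
where $H_0$ is a Hilbert space and $A_0$, $B$ are affine and maximal monotone. For $a=\partial\phi$, this covers the optimality systems for minimizing $\int\phi(\xi)$ plus a convex quadratic function under linear equality constraints.

For $g=(x,u)$ write
$$Q(g)=\langle x,u\rangle,\qquad |g|^2=\|x\|^2+\|u\|^2,\qquad d(g,g')=Q(g-g').$$
Monotonicity says that $d\ge0$ on $G\times G$. Put $w(g_0,g_1,g_2)=1+|g_0|^2+|g_1|^2+|g_2|^2$. For $t>0$ let $M(t)$ be the least $M\ge1$ such that
$$d(g_1,g_2)\le M\big[d(g_0,g_1)+d(g_0,g_2)\big]+\frac{w(g_0,g_1,g_2)}{t}\qquad\forall g_0,g_1,g_2\in G, \tag{4}$$
with $M(t)=\infty$ if there is none. With $1/\infty=0$, our test is
$$\sum_{n=1}^\infty\frac1{M(2^{2^n})}=\infty. \tag{5}$$

Our contributions are as follows.

- Method (2) converges strongly on every $a$-problem if and only if (5) holds. When (5) fails, the affine data of a counterexample can be taken to consist of linear constraints and a linear cost (Theorem 3.5).
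- For $X=\mathbb R$ and $H_0=\{0\}$, the sequence $\{x_k\}$ always converges strongly if and only if (5) holds or $a$ is strictly monotone with at least linear growth (Theorem 3.6).
- The test holds for $\phi=\|\cdot\|^p/p$ with $1<p<\infty$. It fails for the absolute value, box constraints, the Huber and logistic losses and the entropy. It can hold even though $M$ is unbounded.

Section 2 collects basic estimates, and Sect. 3 proves the two theorems. Section 4 evaluates the test on examples, and Sect. 5 lists open questions.

## 2 Preliminaries

We use Minty's theorem, Opial's lemma and the demiclosedness principle as in Bauschke and Combettes (2011). Problem (1) is solvable exactly when $e$ has a zero, and $J_B^\lambda$ maps zeros of $e$ to solutions. The symbols $Q$ and $d$ are used for pairs in any Hilbert space, and $C$ denotes constants that may change from line to line.

The function $M$ is nondecreasing. Comparison with $\int^\infty ds/M(\exp e^s)$ shows that, for any $c>0$ and $b>1$, condition (5) is equivalent to
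$$\sum_n \frac1{M(\exp(cb^n))}=\infty. \tag{6}$$
Translating $G$, or replacing $a$ by $\lambda a$, turns $M(t)$ into a function between $M(t/C)$ and $M(Ct)$, so it does not affect (5). We therefore take $\lambda=1$ and omit it.

Since $Q$ is a quadratic form,
$$Q(g+g')=2Q(g)+2Q(g')-Q(g-g'), \tag{7}$$
and for convex combinations
$$d\Big(g,\sum_i\alpha_ig_i\Big)=\sum_i\alpha_i\,d(g,g_i)-\sum_{i<j}\alpha_i\alpha_j\,d(g_i,g_j). \tag{8}$$

The next identity underlies the splitting operator of Eckstein and Bertsekas (1992).

**Lemma 2.1** *If $\xi+u=x-v$, $y=x+v$ and $f=x-\xi$, then $\langle y-f,f\rangle=Q(\xi,u)+Q(x,v)$.*

*Proof* We have $y-f=\xi+v$ and $f=u+v$. Hence $\langle y-f,f\rangle=\langle\xi,u+v\rangle+\langle v,x-\xi\rangle$. □

For $y\in H$ put $x=J_By$, $v=y-x$, $\xi=J_A(x-v)$ and $u=x-v-\xi$. Then $\mathsf a(y):=(\xi,u)$ and $\mathsf b(y):=(x,v)$ lie in the graphs of $A$ and $B$, and Lemma 2.1 applies with $f=e(y)$. Its hypotheses are linear, so it also applies to linear combinations of such data.

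The following energy estimate goes back to Alvarez and Attouch (2001) and is also used by Shehu et al. (2021). We need it without a sign condition on $\rho_k$.

**Lemma 2.2** *Let $\bar\Delta_k=\Delta_k+\theta(\Delta_k-\Delta_{k-1})$ and $\Delta_{k+1}=\bar\Delta_k-\beta f_k$. Put $\delta_k=\Delta_k-\Delta_{k-1}$ and*
$$\rho_k=\langle\bar\Delta_k-f_k,f_k\rangle,\qquad \Phi_k=\|\Delta_k\|^2-\theta\|\Delta_{k-1}\|^2+2\theta\|\delta_k\|^2.$$
*Then $\Phi_k\ge\frac13\|\Delta_k\|^2$ and $\Phi_{k+1}\le\Phi_k-(1-3\theta)\|\delta_{k+1}\|^2-2\beta\rho_k$.*

*Proof* The first claim follows from $\|\Delta_{k-1}\|^2\le2\|\Delta_k\|^2+2\|\delta_k\|^2$. For the second, combine
$$\begin{aligned}
\|\Delta_{k+1}\|^2&=\|\bar\Delta_k\|^2-2\beta\rho_k-\beta(2-\beta)\|f_k\|^2,\\
\|\bar\Delta_k\|^2&=(1+\theta)\|\Delta_k\|^2-\theta\|\Delta_{k-1}\|^2+\theta(1+\theta)\|\delta_k\|^2,\\
\beta(2-\beta)\|f_k\|^2&\ge\|\delta_{k+1}-\theta\delta_k\|^2\ge(1-\theta)\|\delta_{k+1}\|^2-\theta(1-\theta)\|\delta_k\|^2.\qquad\square
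\end{aligned}$$

**Lemma 2.3** *Let $\{z_k\}$ be generated by (2), and let $e(z)=0$.*

*(a) The limit of $\|z_k-z\|$ exists, and $\|z_k-z\|\le C(\|z_0-z\|+\|z_1-z\|)$ with an absolute constant $C$.*

*(b) $\sum_kd(\mathsf a(y_k),\mathsf a(z))<\infty$ and $\|z_{k+1}-z_k\|=O(k^{-1/2})$.*

*(c) $e(y_k)\to0$, and $\{z_k\}$ converges weakly to a zero of $e$.*

*Proof* Apply Lemma 2.2 to $\Delta_k=z_k-z$ and $f_k=e(y_k)$. By Lemma 2.1, $\rho_k\ge d(\mathsf a(y_k),\mathsf a(z))\ge0$. Thus $\Phi_k$ decreases, and $\sum\rho_k$ and $\sum\|z_{k+1}-z_k\|^2$ are finite. Since $\Phi_k-(1-\theta)\|z_k-z\|^2\to0$, we obtain (a). Part (c) follows from (2), demiclosedness and Opial's lemma.

Next apply Lemma 2.2 to $\Delta_k=z_{k+1}-z_k$ and $f_k=e(y_{k+1})-e(y_k)$. The resulting energies are nonincreasing and summable, hence $O(1/k)$. This completes (b). □

## 3 Analysis of the convergence

We first show that inequality (4) improves itself. If $M$ is not too large, one of its two coefficients can be made absolute at the expense of the other.

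**Lemma 3.1** *Let $K\ge2$ be an integer, let $t\ge16K^K$, and suppose that $M(t^4)<K/18$. Then*
$$d(g_1,g_2)\le4\,d(g_0,g_2)+t\,d(g_0,g_1)+\frac{w(g_0,g_1,g_2)}t\qquad\forall g_0,g_1,g_2\in G. \tag{9}$$

*Proof* Suppose that a triple violates (9). Write $w$ for its weight, $D=d(g_1,g_2)$ and $q_i=g_i-g_0$. Let $[g,g']=Q(g+g')-Q(g)-Q(g')$, a symmetric bilinear form. Then
$$Q(q_1)<D/t,\qquad Q(q_2)<D/4,\qquad w<tD,\qquad -D\le[q_1,q_2]\le-D/2. \tag{10}$$
We join $g_0$ to $g_2$ inside $G$ and find on this path a triple that violates (4).

For $g=(x,u)$ let $g^\pm=(x\pm u)/2$. Then $Q(g)=\|g^+\|^2-\|g^-\|^2$ and $|g|^2=2\|g^+\|^2+2\|g^-\|^2$. By Minty's theorem, $G=\{g:g^-=Ug^+\}$ for a nonexpansive map $U:X\to X$. Define
$$\varepsilon=\frac{D/t}{\|q_1^+\|^2+D/t},\qquad \Gamma\zeta=\frac{\langle q_1^-,\zeta\rangle}{\|q_1^+\|^2+D/t}\,q_1^+,\qquad L=\{l:l^+=\Gamma l^-\}.$$
Since $\|q_1^-\|\le\|q_1^+\|$, we have $\|\Gamma\|\le1-\varepsilon$. Hence every $l$ in the linear space $L$ satisfies
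$$-Q(l)\ge\varepsilon\|l^-\|^2,\qquad [l,q_1]^2=4\varepsilon^2\langle l^-,q_1^-\rangle^2\le-\frac{4D}t\,Q(l). \tag{11}$$

For $s\in[0,1]$ let $b=g_0+sq_2$. The equation $g^+=b^++\Gamma(Ug^+-b^-)$ has a unique solution by the contraction principle. So there is a unique $l(s)\in L$ with
$$g(s):=g_0+sq_2+l(s)\in G,$$
and $l(0)=l(1)=0$. With $\psi(s)=sQ(q_2)+[q_2,l(s)]$ we have
$$d(g(s),g(s'))-Q\big(l(s)-l(s')\big)=(s-s')\big(\psi(s)-\psi(s')\big). \tag{12}$$
The left side is a sum of two nonnegative terms. Thus $\psi$ is nondecreasing, with $\psi(0)=0$ and $\psi(1)<D/4$. Taking $s'=0$ shows that $d(g(s),g_0)$ and $-Q(l(s))$ are at most $sD/4$.

For $s\ge16/t$, (11) now gives $|[l(s),q_1]|\le D\sqrt{s/t}\le sD/4$. We insert these bounds and (10) into
$$d(g(s),g_1)=d(g(s),g_0)+Q(q_1)-s[q_2,q_1]-[l(s),q_1]$$
and obtain
$$sD/4\le d(g(s),g_1)\le2sD\qquad(16/t\le s\le1). \tag{13}$$
Moreover $\|q_1^+\|^2\le w$ and $D\le w$. By (11), $|l(s)|^2\le4\|l(s)^-\|^2\le D/\varepsilon\le2tw$, and so $|g(s)|^2\le5tw$.

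Among the numbers $s=K^{-i}$, $0\le i<K$, there is one with $\psi(s)-\psi(s/K)\le D/(4K)$. Since $s/K\ge16/t$, (12) and (13) yield
$$d(g(s/K),g_1)+d(g(s/K),g(s))\le\frac{9sD}{4K}.$$
The weight of the triple $g(s/K),g_1,g(s)$ is at most $11tw<11t^2D\le t^4sD/8$. Therefore (4) and (13) give
$$\frac{sD}4\le M(t^4)\frac{9sD}{4K}+\frac{sD}8.$$
This means $M(t^4)\ge K/18$, a contradiction. □

We can now prove that the test is sufficient. As in the classical arguments for odd mappings, we add the sequence to a shift of itself.

**Lemma 3.2** *If (5) holds, then for every $a$-problem and all $z_0,z_1$ the sequence $\{z_k\}$ converges strongly.*

*Proof* Let $z_*$ be the weak limit, and suppose that $r=\lim\|z_k-z_*\|>0$. Let $g_k,g_*:(0,1)\to G$ be the components of $\mathsf a(y_k)$ and $\mathsf a(z_*)$ that belong to $\hat a$. Put $\sigma_k=\int_0^1d(g_k,g_*)$. By Lemma 2.3,
$$\Sigma:=\sum_k\sigma_k<\infty,\qquad W:=\sup_{k,l}\int_0^1w(g_*,g_k,g_l)<\infty.$$

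For $j\ge1$ apply Lemma 2.2 to $\Delta_k=z_k+z_{k+j}-2z_*$ and $f_k=e(y_k)+e(y_{k+j})$. By Lemma 2.1,
$$\rho_k=Q\big(\mathsf a(y_k)+\mathsf a(y_{k+j})-2\mathsf a(z_*)\big)+Q\big(\mathsf b(y_k)+\mathsf b(y_{k+j})-2\mathsf b(z_*)\big).$$
The contributions of $B$ and $A_0$ are nonnegative, because these operators are affine and monotone. By (7), the contribution of $\hat a$ is at least $-D_k$, where $D_k=\int_0^1d(g_k,g_{k+j})$. Hence
$$\Phi_n-\Phi_m\le2\sum_{m\le k<n}D_k\qquad(n>m). \tag{14}$$

By Lemma 2.3(b), $\Phi_k=(1-\theta)\|\Delta_k\|^2+O(k^{-1/2})$ uniformly in $j$. For fixed $m$, weak convergence gives $\|\Delta_m\|^2\to\|z_m-z_*\|^2+r^2$ as $j\to\infty$. We can therefore fix $m$ such that
$$4\sum_{k\ge m}\sigma_k\le\frac{r^2}4,\qquad \limsup_{j\to\infty}\Phi_m<2(1-\theta)r^2+\frac{r^2}3.$$

Let $T$ be a large integer. Among the $T^3$ shifts $j=T^4+iT$, $0\le i<T^3$, choose one with $\sum_{k=1}^T\sigma_{k+j}\le\Sigma T^{-3}$. Since $\|z_{T^9+j}-z_{T^9}\|=O(T^{-1/2})$, we have $\Phi_{T^9}\to4(1-\theta)r^2$ as $T\to\infty$. As $\theta<1/3$, (14) gives, for all large $T$,
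$$\sum_{m\le k<T^9}D_k\ge\frac{r^2}2. \tag{15}$$

Put $K=\lfloor\sqrt{\log T}\rfloor$, so that $16K^K\le T^2$. Suppose that $M(T^{10})<K/18$. Then Lemma 3.1 applies with $t=T^2$. Integrating (9) and (4), we find
$$\begin{aligned}
D_k&\le4\sigma_k+T^2\sigma_{k+j}+WT^{-2}&&(m\le k<T),\\
D_k&\le M(T^{10})(\sigma_k+\sigma_{k+j})+WT^{-10}&&(T\le k<T^9).
\end{aligned}$$
Substitution into (15) gives
$$\frac{r^2}2\le\frac{r^2}4+\frac{\Sigma+2W}T+2M(T^{10})\sum_{T\le k<T^{10}}\sigma_k.$$
Consequently, for all large $T$, whether or not $M(T^{10})<K/18$,
$$\frac1{M(T^{10})}\le\frac{18}{\lfloor\sqrt{\log T}\rfloor}+\frac{16}{r^2}\sum_{T\le k<T^{10}}\sigma_k.$$
Along $T=2^{10^n}$ the ranges of summation are disjoint, so the right side is summable in $n$. This contradicts (6). □

For the converse we construct an approximate trajectory in continuous time. The next lemma turns it into a genuine sequence (2). Its condition (b) is membership in an enlargement of $A$ in the sense of Burachik et al. (1997). From now on $h=\beta/(1-\theta)$.

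**Lemma 3.3** *Let (1) be solvable, and let $x,v,F:[t_0,\infty)\to H$ be bounded $C^1$ curves with the following properties.*

*(a) $v(t)\in Bx(t)$.*

*(b) $d\big(g,(x(t)-F(t),F(t)-v(t))\big)\ge-\eta(t)$ for all $g$ in the graph of $A$, where $\eta\ge0$ and $\sum_k\eta(kh)<\infty$.*

*(c) $\|\dot x+\dot v+F\|+\|\dot F\|$ is integrable.*

*(d) $\{x(kh)\}$ does not converge strongly.*

*Then for some starting points the sequence $\{x_k\}$ in (2) does not converge strongly.*

*Proof* Put $Y_k=x(kh)+v(kh)$, $F_k=F(kh)$ and
$$\tilde z_{k+1}=Y_k-\beta F_k,\qquad r_k=\tilde z_k+\theta(\tilde z_k-\tilde z_{k-1})-Y_k.$$
For $i=1,2$ we have $Y_{k-i}=Y_k+ihF_k$ and $F_{k-i}=F_k$, up to errors bounded by a constant times the integral in (c) over $[(k-2)h,kh]$. Since $(1-\theta)h=\beta$, the main terms in $r_k$ cancel. Thus $\sum\|r_k\|<\infty$.

The parameters are constant, so we may start (2) at a large index $m$, with $z_{m-1}=\tilde z_{m-1}$ and $z_m=\tilde z_m$. By Lemma 2.3(a) the iterates are bounded independently of $m$. Lemma 2.2 applies with
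$$\Delta_k=z_k-\tilde z_k,\qquad \bar\Delta_k=y_k-Y_k-r_k,\qquad f_k=e(y_k)-F_k-r_k/\beta.$$
By Lemma 2.1, (a) and (b),
$$\big\langle y_k-Y_k-(e(y_k)-F_k),\,e(y_k)-F_k\big\rangle\ge-\eta(kh).$$
Hence $\rho_k\ge-\eta(kh)-C\|r_k\|$, with $C$ independent of $m$. Since $\Phi_m=0$,
$$\sup_{k\ge m}\|\Delta_k\|^2\le6\sum_{k\ge m}\big(\eta(kh)+C\|r_k\|\big).$$
Finally $x(kh)=J_BY_k$, so $\|x_k-x(kh)\|\le\|\bar\Delta_k\|+\|r_k\|$. Thus $\sup_{k\ge m}\|x_k-x(kh)\|\to0$ as $m\to\infty$. By (d), $\{x_k\}$ is not a Cauchy sequence when $m$ is large. □

The construction is suggested by an electrical circuit. A pulse of duration $T_n$ travels along a tapped delay line. The taps feed a full-wave rectifier made of copies of $a$, which emits one much longer pulse into the next line. A triple that violates (4) makes a rectifier that loses only a fraction $O(1/M)$ of the energy. If (5) fails, some energy survives all the stages. The proof below does not rely on this picture.

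**Scales and triples.** Assume that (5) fails, so that $M(t)\to\infty$. Take $T_0\ge81$ and put
$$N_n=\lceil T_n^{1/4}\rceil,\qquad T_{n+1}=(N_n+2)T_n,\qquad M_n=\tfrac12\min\{M(N_n),N_n\}.$$
Then $T_n^{5/4}\le T_{n+1}\le2T_n^{5/4}$. We take $T_0$ so large that all $M_n\ge4$. By (6), $\sum1/M_n<\infty$.

Since $M_n<M(N_n)$, for each $n\ge1$ there are $g_{n,0},g_{n,1},g_{n,2}\in G$, with weight $w_n$, such that
$$D_n:=d(g_{n,1},g_{n,2})>M_n\big[d(g_{n,0},g_{n,1})+d(g_{n,0},g_{n,2})\big]+\frac{w_n}{N_n}. \tag{16}$$
Put $\bar g_n=\frac12(g_{n,1}+g_{n,2})-g_{n,0}$ and $\tilde g_n=\frac12(g_{n,1}-g_{n,2})$. By (7) and (16),
$$Q(\tilde g_n)=\frac{D_n}4,\qquad Q(\bar g_n)=-(1-\varepsilon_n)\frac{D_n}4,\qquad 0\le\varepsilon_n\le\frac2{M_n}. \tag{17}$$

Fix $c_1\in(0,1/12]$ and define
$$c_{n+1}=\frac{(1-\varepsilon_n)c_n}{N_n},\qquad m_n=\frac{4c_n}{N_nD_n}.$$
We have $c_{n+1}T_{n+1}=(1-\varepsilon_n)(1+2/N_n)c_nT_n$. Since $\sum\varepsilon_n$ and $\sum1/N_n$ are finite,
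$$c_1/C\le c_nT_n\le Cc_1, \tag{18}$$
with $C$ independent of $n$ and $c_1$. By (16), $m_n\le m_nw_n\le4c_n$, and $\sum4c_n\le1/2$.

Choose disjoint intervals $\Omega_n\subset(0,\frac12)$ of lengths $m_n$, and fix a point $g^\flat\in G$. Let $\gamma_*=(\xi_*,u_*)$ equal $g_{n,0}$ on $\Omega_n$ and $g^\flat$ on the rest of $(0,1)$. Then $\gamma_*$ is square integrable, so it lies in the graph of $\hat a$.

**Pulses.** Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $\tau_1=0$, $\tau_{n+1}=\tau_n+2T_n$ and
$$\pi_n(t)=\chi\Big(\frac{t-\tau_n}{T_{n-1}}\Big)-\chi\Big(\frac{t-\tau_n-T_n}{T_{n-1}}\Big).$$
Thus $0\le\pi_n\le1$, and $\pi_n$ vanishes outside $(\tau_n,\tau_{n+1})$. For $1\le i\le N_n$ let $s_{n,i}=(i+2)T_n$, and set
$$\mu_n=\frac1{N_n}\sum_{i=1}^{N_n}\mathbf 1_{(0,s_{n,i})},\qquad E_n=L^2\big((0,T_{n+1}),\,c_n\mu_n(s)\,ds\big),\qquad E=\bigoplus_{n\ge1}E_n.$$
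For $t\ge\tau_2$ let $p(t)\in E$ have components $p_n(t)=\pi_n(t-\cdot)$.

Let $r_{n,1},\dots,r_{n,N_n}:\Omega_n\to\{-1,1\}$ be Rademacher functions; they are orthogonal and have mean zero. Define $\xi(t),u(t)\in L^2(0,1;X)$ by
$$(\xi(t),u(t))=\pi_{n+1}(t)\,\bar g_n+\sum_{i=1}^{N_n}\pi_n(t-s_{n,i})\,r_{n,i}\,\tilde g_n\quad\text{on }\Omega_n, \tag{19}$$
and by zero elsewhere.

**Lemma 3.4** *The curves $p,\xi,u$ are smooth and bounded, and they have the following properties.*

*(a) $\langle\xi(t),u(t')\rangle+\langle\dot p(t),p(t')\rangle+\langle p(t),\dot p(t')\rangle=0$ for all $t,t'\ge\tau_2$.*

*(b) There is $\eta\ge0$ with $\sum_k\eta(kh)<\infty$ such that, for every square integrable $g:(0,1)\to G$,*
$$\int_0^{1/2}d\big(g,\gamma_*+(\xi(t),u(t))\big)\ge-\eta(t).$$

*(c) $\dot p(t)\to0$, and $\|\ddot p\|+\|\dot\xi\|+\|\dot u\|$ is integrable.*

*(d) $\{p(kh)\}$ does not converge strongly.*

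*Proof* The component $p_n(t)$ and the function (19) on $\Omega_n$ vanish unless $\tau_n<t<\tau_{n+2}$. All sums over $n$ are therefore locally finite, and the curves are smooth.

(a) Put $S_n=\sum_i\pi_n(t-s_{n,i})\pi_n(t'-s_{n,i})$. Integrating $-\partial_s[\pi_n(t-s)\pi_n(t'-s)]$ against $c_n\mu_n$ gives
$$\langle\dot p_n(t),p_n(t')\rangle+\langle p_n(t),\dot p_n(t')\rangle=c_n\pi_n(t)\pi_n(t')-\frac{c_n}{N_n}S_n.$$
By orthogonality, (17) and the definitions of $m_n$ and $c_{n+1}$,
$$\int_{\Omega_n}\langle\xi(t),u(t')\rangle=\frac{c_n}{N_n}S_n-c_{n+1}\pi_{n+1}(t)\pi_{n+1}(t').$$
The sum of all these terms telescopes to $c_1\pi_1(t)\pi_1(t')=0$.

(b) The sum $\sum_i\pi_n(t-s_{n,i})$ telescopes and lies in $[0,1]$. It vanishes unless $t-\tau_{n+1}\in[T_n,T_{n+1}]$, and there $\pi_{n+1}(t)=1$. At each point of $\Omega_n$ the value of $\gamma_*+(\xi(t),u(t))$ is thus $g_{n,0}+\alpha\bar g_n+\alpha'\tilde g_n$ with $|\alpha'|\le\alpha\le1$. This is a convex combination of $g_{n,0},g_{n,1},g_{n,2}$. By (8) and (16), the integral over $\Omega_n$ is at least $-m_nD_n$.

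The integral is nonnegative when the values lie in $G$. They equal $g_{n,0}$ if $t-\tau_{n+1}\notin[0,(N_n+3)T_n]$. They equal $g_{n,1}$ or $g_{n,2}$ if
$$t-\tau_{n+1}\in[iT_n+T_{n-1},(i+1)T_n]\quad\text{for some }1\le i\le N_n.$$
The remaining times form a set $I_n$ of $N_n+1$ intervals, with total length $3T_n+N_nT_{n-1}$. Put $\eta=\sum_nm_nD_n\mathbf 1_{I_n}$. By (18), $m_nD_n\le C/(N_nT_n)$, and hence
$$\sum_k\eta(kh)\le C\sum_n\Big(\frac1{N_n}+\frac{T_{n-1}}{T_n}\Big)<\infty.$$

(c) By (18), the $i$th derivative of $p_n$ has norm at most $CT_{n-1}^{-i}$ for $i=0,1,2$. So $p$ is bounded, $\dot p\to0$, and
$$\int\|\ddot p\|\le C\sum_nT_{n+1}T_{n-1}^{-2}\le C\sum_nT_{n-1}^{-7/16}<\infty.$$
Each of the $N_n+1$ coefficients in (19) has total variation $2$. It multiplies a function of norm at most $2\sqrt{m_nw_n}\le CT_n^{-1/2}$. Hence
$$\int\big(\|\dot\xi\|+\|\dot u\|\big)\le C\sum_nT_n^{-1/4}<\infty,$$
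which also shows that $\xi$ and $u$ are bounded.

(d) Each component of $p(t)$ is eventually zero, so $p(t)\rightharpoonup0$. On the other hand $\|p(\tau_{n+1})\|^2\ge c_n(T_n-T_{n-1})$, which is bounded away from zero by (18). Since $\dot p\to0$, we get $\limsup\|p(kh)\|>0$. □

We now state the main result.

**Theorem 3.5** *Let $a$ be a maximal monotone operator on a separable real Hilbert space $X$. Fix $\lambda>0$, $\beta\in(0,1]$ and $\theta\in[0,1/3)$. The following statements about (2) are equivalent.*

*(i) $\sum_n1/M(2^{2^n})=\infty$.*

*(ii) For every $a$-problem and all starting points, $\{z_k\}$ converges strongly, and $\{x_k\}$ converges strongly to a solution.*

*(iii) $\{x_k\}$ converges strongly, from all starting points, for every $a$-problem in which $A_0$ is the normal cone operator of a closed subspace and $B$ is a constant vector plus the normal cone operator of a closed affine subspace.*

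*Proof* Lemma 3.2 and the continuity of $J_B$ give (i)⇒(ii), and (ii)⇒(iii) is trivial.

Suppose that (i) fails, and use the construction above. Take $H_0=E\times E$ and $A_0=N_{E\times\{0\}}$. Put $x_*=(\xi_*,0,0)$, $v_*=(-u_*,0,0)$ and
$$x=x_*+(\xi,\,p,\,-\dot p),\qquad v=v_*+(-u,\,-\dot p,\,p),\qquad F=(0,\,-\dot p,\,-\dot p).$$
Let $V$ be the closed linear span of the vectors $x(t)-x_*$, and let $B=v_*+N_{x_*+V}$. The point $x_*$ solves (1). By Lemma 3.4(a), $v(t')-v_*\perp V$ for all $t'$, so $v(t)\in Bx(t)$.

The component of $(x-F,F-v)$ belonging to $\hat a$ is $\gamma_*+(\xi,u)$, which equals $g^\flat$ on $(\frac12,1)$. The other component is $\big((p+\dot p,0),(0,-p-\dot p)\big)$, which lies in the graph of $A_0$. Finally,
$$\dot x+\dot v+F=(\dot\xi-\dot u,\,-\ddot p,\,-\ddot p).$$
Lemma 3.4 therefore provides all the hypotheses of Lemma 3.3, and (iii) fails. □

In this counterexample the energy travels in the auxiliary variables. Without them it has to travel where $a$ is flat or nearly flat. For scalar $a$ this leads to exactly one further case of strong convergence.

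**Theorem 3.6** *Let $a$ be maximal monotone on $\mathbb R$, let $H=L^2(0,1)$ and $A=\hat a$, and fix $\lambda,\beta,\theta$ as in Theorem 3.5. The sequence $\{x_k\}$ converges strongly from all starting points, for every affine maximal monotone $B$ for which (1) is solvable, if and only if at least one of the following conditions holds.*

*(a) $\sum_n1/M(2^{2^n})=\infty$.*

*(b) $a$ is strictly monotone, and there is $C_0>0$ with $|x|\le C_0(1+|u|)$ for all $(x,u)\in G$.*

*Proof* Condition (a) is sufficient by Lemma 3.2.

The sufficiency of (b) is a standard argument (compare Visintin 1984). Let $z_*$ be the weak limit of $\{z_k\}$, and write $\mathsf a(y_k)=(\xi_k,u_k)$ and $\mathsf a(z_*)=(\xi_\infty,u_\infty)$. By Lemma 2.3, $d_k:=(\xi_k-\xi_\infty)(u_k-u_\infty)\to0$ in $L^1$. Since $a$ is strictly monotone and its domain is an interval, $d_k(\omega)\to0$ implies $\xi_k(\omega)\to\xi_\infty(\omega)$. Passing through subsequences, we get $\xi_k\to\xi_\infty$ in measure.

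Put $R=2|\xi_\infty|+2C_0(1+|u_\infty|)\in L^2$. Where $|\xi_k|\ge R$, we have $|\xi_k-\xi_\infty|\ge|\xi_k|/2$ and $|u_k-u_\infty|\ge|\xi_k|/(2C_0)$. Thus $\xi_k^2\le R^2+4C_0d_k$ everywhere, and $\xi_k\to\xi_\infty$ in $L^2$ by Vitali's theorem. Since $x_k-\xi_k=e(y_k)\to0$, the sequence $\{x_k\}$ converges strongly.

Now assume that (a) and (b) both fail. We claim that, in the construction preceding Lemma 3.4, one can choose $g^\flat$, $c_1$ and a linear map $\iota:E\to L^2(\frac12,1)$ such that $\|\iota q\|^2=2\|q\|^2$ for all $q\in E$, and
$$\int_{1/2}^1d\big(g,\,g^\flat+(\iota p(t),0)\big)\ge-\eta'(t),\qquad \eta'\ge0,\quad\sum_k\eta'(kh)<\infty, \tag{20}$$
for all square integrable $g:(0,1)\to G$.

*Case 1: $a$ is not strictly monotone.* Choose $g^\flat$ and $\ell>0$ with $g^\flat+([-\ell,\ell]\times\{0\})\subset G$. Regard $(\frac12,1)$ as a probability space. On it take a uniform variable $\varphi\in(0,1)$ and symmetric signs $\varsigma_{n,l}$, all independent. Define
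$$\iota q=2\sum_{n\ge1}\sum_{l=0}^{N_n+1}\varsigma_{n,l}\sqrt{c_nT_n}\;\big(\sqrt{\mu_n}\,q_n\big)\big((l+\varphi)T_n\big).$$
The terms are orthogonal, and $\|\iota q\|^2=2\|q\|^2$. For $q=p(t)$, at most two values of $n$ contribute, each with at most two values of $l$ at any point. By (18), $|\iota p(t)|\le8\sqrt{Cc_1}\le\ell$ if $c_1$ is small. So (20) holds with $\eta'=0$.

*Case 2: $|x|/(1+|u|)$ is unbounded on $G$.* Fix any $g^\flat\in G$. For each $n$ we can choose $g^\flat+(b_n,f_n)\in G$ with $|b_n|$ as large and $f_n/b_n\ge0$ as small as we wish. We do this so that $m_n'=2c_nT_{n+1}/b_n^2$ satisfies
$$m_n'\le2^{-n-1},\qquad m_n'b_nf_n\le2^{-n}/\tau_{n+2}.$$
Take disjoint intervals $\Omega_n'\subset(\frac12,1)$ of lengths $m_n'$ and affine bijections $\varphi_n:\Omega_n'\to(0,T_{n+1})$. Put $\iota q=b_n(\sqrt{\mu_n}\,q_n)\circ\varphi_n$ on $\Omega_n'$, and $\iota q=0$ elsewhere. Again $\|\iota q\|^2=2\|q\|^2$.

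On $\Omega_n'$ the point $g^\flat+(\iota p(t),0)$ lies in the rectangle with opposite corners $g^\flat$ and $g^\flat+(b_n,f_n)$. The set $G$ is totally ordered coordinatewise. Hence each point of $G$ either lies in this rectangle or is monotonically related to all of it. The integrand in (20) is therefore at least $-b_nf_n$ on $\Omega_n'$, and it is nonnegative there once $t\ge\tau_{n+2}$. So (20) holds with $\eta'=\sum_nm_n'b_nf_n\mathbf 1_{(0,\tau_{n+2})}$. This proves the claim.

In both cases extend $\iota q$ by zero to $(0,1)$ and put
$$x=\xi_*+\xi+\iota(p-\dot p),\qquad v=-u_*-u-\iota\dot p,\qquad F=-\iota\dot p.$$
By Lemma 3.4(a), every finite linear combination satisfies
$$Q\Big(\sum_i\alpha_i\big(x(t_i)-\xi_*,\;v(t_i)+u_*\big)\Big)=2\Big\|\sum_i\alpha_i\dot p(t_i)\Big\|^2\ge0.$$
These combinations $(x',v')$ form a linear monotone relation, so $x'+v'\mapsto x'-v'$ is a well-defined linear nonexpansive map. Extend it by continuity, and by zero on the orthogonal complement of its domain. The extension is the reflection of a linear maximal monotone operator. Let $B$ be that operator with its graph translated by $(\xi_*,-u_*)$.

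Then $\xi_*$ solves (1), $v(t)\in Bx(t)$, and
$$(x-F,F-v)=\gamma_*+(\xi+\iota p,\,u),\qquad \dot x+\dot v+F=\dot\xi-\dot u-2\iota\ddot p.$$
By Lemma 3.4 and (20), Lemma 3.3 applies with $\eta+\eta'$. Hence $\{x_k\}$ fails to converge strongly for some starting points. □

**Remark 3.7**

(a) The closest earlier sufficient conditions are oddness (Baillon et al. 1978) and its relaxation by a fixed constant, introduced for ergodic means by Brézis and Browder (1976). When $M$ is bounded, Lemma 3.2 is an application of their idea. Its new feature is that, by Lemma 3.1, the large constant is needed only in the windows $[T,T^{10})$. This produces the series (5).

(b) For gradients, $d$ is the symmetrized Bregman distance. Its quasi-triangle inequality is familiar from the theory of the Monge–Ampère equation (Forzani and Maldonado 2004).

(c) For $a=\partial\phi$, the counterexample in Theorem 3.5 is a convex minimization problem: the objective is $\int\phi$ plus a linear term, and the constraints are linear equations. The operator $B$ in Theorem 3.6 need not be a subdifferential.

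(d) The test does not involve $\lambda$, $\beta$ or $\theta$. When it fails, no constant choice of these parameters in the stated ranges can replace the anchor of Shehu et al. (2021) on all $a$-problems.

## 4 Examples

Weak and strong convergence coincide in finite dimensions, so we illustrate the results analytically.

**Example 4.1** Suppose that $d(g,g')$ is comparable on $G$ to $\|\Psi(g)-\Psi(g')\|^2$ for some map $\Psi$. Then $M$ is bounded and (5) holds. This applies to Lipschitz strongly monotone operators, with $\Psi(x,u)=x$. It also applies to $a=\partial(\|\cdot\|^p/p)$ for $1<p<\infty$, with $\Psi(x,u)=\|x\|^{(p-2)/2}x$; this comparability is a standard inequality for the $p$-Laplacian (Diening and Ettwein 2008).

**Example 4.2** Let $X=\mathbb R$. *If (5) holds, then $G$ is a straight line or the graph of an increasing homeomorphism of $\mathbb R$ onto $\mathbb R$.*

Suppose that $G$ is neither. The test is invariant under translations and under the maps $(x,u)\mapsto(u,x)$ and $(x,u)\mapsto(-x,-u)$. This leaves two cases.

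In the first, $G$ has a maximal horizontal segment with right endpoint $g_0$. Take $g_1=g_0-(\ell,0)$ on this segment, with $\ell>0$, and $g_2=g_0+(s,\upsilon)\in G$ with $\upsilon>0$ and $0\le s<\ell/3$. Then $d(g_0,g_1)=0$ and $d(g_1,g_2)>4d(g_0,g_2)$. So (9) fails for all large $t$, and Lemma 3.1 gives $M(t)\ge\sqrt{\log t}/C$ for large $t$.

In the second, $a(0)=0$, and $a$ is strictly increasing and bounded by some $U$ on $[0,\infty)$. For a large integer $K$ choose $1\le i\le K$ with $a(K^{i+1})-a(K^i)\le U/K$. Let $g_0,g_1,g_2$ have abscissas $K^i,K^{i+1},0$. Then
$$d(g_1,g_2)\ge a(1)K^{i+1},\qquad d(g_0,g_1)+d(g_0,g_2)\le2UK^i,\qquad w\le K^{2K+3}.$$
Hence $M(K^{2K+3})\ge K/C$, and again $M(t)\ge\sqrt{\log t}/C$. In both cases (5) fails.

In particular, (5) fails for $a=\partial\phi$ when $\phi$ is the indicator function of $[0,\infty)$ or $[-1,1]$, the Huber loss, or one of
$$|x|,\qquad \max\{x,0\},\qquad \log(1+e^x),\qquad \sqrt{1+x^2},\qquad e^x,\qquad x\log x.$$
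Condition (b) of Theorem 3.6 also fails for each of them. So each admits an affine maximal monotone $B$ on $L^2(0,1)$ for which (1) is solvable and (2) need not converge strongly.

**Example 4.3** Let $\kappa>0$. Put $\Lambda(s)=1$ for $s\le e^e$, $\Lambda(s)=(\log\log s)^\kappa$ for $s>e^e$, and
$$a(x)=\int_0^x\Lambda(s)|s|^{-1/2}\,ds.$$
We claim that $M(t)\asymp\Lambda(t)^{2/3}$ as $t\to\infty$.

For the lower bound, let $g_0,g_1,g_2$ have abscissas $0$, $-t$ and $t\Lambda(t)^{-2/3}$. Then $d(g_0,g_1)\asymp d(g_0,g_2)\asymp t^{3/2}$, while $d(g_1,g_2)\ge\Lambda(t)^{2/3}t^{3/2}/C$ and $w/t\le Ct$.

For the upper bound, let $R$ be the largest absolute abscissa of a triple. If $R\ge t^4$ and $t$ is large, then $d(g_1,g_2)\le CR^{5/3}\le w/t$. If $g_0$ is not strictly between $g_1$ and $g_2$, then (4) holds with $M=1$.

Otherwise the abscissas bound adjacent intervals $I,J\subset[-t^4,t^4]$ with $|J|=\varepsilon|I|$ and $0<\varepsilon\le1$. We have
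$$\int_J|s|^{-1/2}ds\le C\sqrt\varepsilon\int_I|s|^{-1/2}ds,$$
as one sees by distinguishing whether $\sup_{I\cup J}|s|$ exceeds $4|I|$. The increments $u_I,u_J$ of $a$ therefore satisfy $u_J\le C\Lambda(t^4)\sqrt\varepsilon\,u_I$. Hence
$$|I|u_J\le C\min\{\varepsilon^{-1},\Lambda(t^4)\sqrt\varepsilon\}\big(|I|u_I+|J|u_J\big)\le C\Lambda(t^4)^{2/3}\big[d(g_0,g_1)+d(g_0,g_2)\big].$$
Since $d(g_1,g_2)\le2|I|(u_I+u_J)$ and $\Lambda(t^4)\asymp\Lambda(t)$, the claim follows.

Thus $M(2^{2^n})\asymp n^{2\kappa/3}$. As $a$ grows sublinearly, Theorem 3.6 shows that *$\{x_k\}$ converges strongly on every solvable problem with $A=\hat a$ and affine maximal monotone $B$ if and only if $\kappa\le3/2$.*

## 5 Final remarks

For a prescribed pointwise nonlinearity and arbitrary affine data, strong convergence of (2) is decided by one series computed from triples of points on the graph. When the series diverges, neither an anchor nor uniform monotonicity is needed. When it converges, linear constraints and a linear cost, with auxiliary variables, suffice to destroy strong convergence.

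We leave the following questions open.

- Does the same test apply to variable parameters $\beta_k$ and $\theta_k$? The proof of Lemma 3.2 uses that a shift of a sequence (2) is again such a sequence.
- What replaces Theorem 3.6 when $a$ is vector valued, or when $B$ must be the subdifferential of a quadratic function?
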